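\documentclass[11pt]{article}
\usepackage[a4paper,margin=26mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\title{Capacity Can Require Exponentially Large Trellises\\on Channels with One Symbol of Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case exponent at which finite-state inputs approach the capacity of a channel whose output depends on the current and previous input symbols. Independent blocks give a gap $O(1/\ln S)$ with $S$ states. For every $\delta>0$ we construct a fixed channel on which every $S$-state input has gap at least $(\ln S)^{-1-\delta}$ for all large $S$. A small gap $\epsilon$ therefore needs $\exp(\epsilon^{-1/(1+\delta)})$ states. The bound uses no complexity assumption and allows hidden states, time-varying trellises, and signed transition weights. It limits every scheme that feeds a random coset of an outer code into a trellis encoder. Yet the same channel has codes with gap $\epsilon$ whose encoding and decoding circuits have size polynomial in $1/\epsilon$. The proof forces every nearly optimal input to contain the value of a long inner product. The constructed channels have large finite alphabets and some noiseless output components.
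\end{abstract}

\section{Introduction}

Spatially coupled MacKay--Neal (MN) codes with a two-state BCJR detector achieve every rate $3/\ell$, $\ell\geq4$, below the capacity of symmetric Markov noise~\cite{KasaiMarkov}. Fair independent inputs are optimal on that channel. For general finite-state channels, the same paper notes that the symmetric information rate and the capacity differ. The established remedy is to shape the input with a finite-state source and run the detector on a larger trellis. We ask how large that trellis must be. In the worst case it must be almost as large as a table of all input blocks of length $1/\epsilon$, in the sense of the exponent, even on a channel that has efficient codes.

\subsection{Historical background}

The capacity of an indecomposable finite-state channel is a limit of block optimizations~\cite{Gallager}. For a hidden Markov input, the BCJR recursion~\cite{BCJR} gives both a detector and an estimate of the information rate~\cite{PfisterSoriagaSiegel,Arnold}. Algorithms for optimizing Markov inputs followed~\cite{Vontobel,Han}. Markov inputs need not attain capacity~\cite{MPW}, but they approach it on intersymbol-interference (ISI) channels as the order grows~\cite{ChenSiegel}.

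Code designs follow the same route. Low-density parity-check codes on ISI channels are analyzed through random cosets~\cite{KavcicMaMitzenmacher}, and an inner trellis code can imitate an optimized Markov source~\cite{KavcicMaVarnica}. Polar codes can be matched to hidden Markov inputs~\cite{ShuvalTal}. Reed--Muller codes achieve the symmetric information rate of primitive finite-state channels~\cite{RM}. For additive hidden Markov noise, which needs no shaping, complexity polynomial in the inverse gap to capacity is known~\cite{GNS}.

These results leave the cost of shaping open. Capacity can be uncomputable when the channel has long memory~\cite{Elkouss}, but that phenomenon disappears for finite memory. For a fixed finite-memory channel, we know of no published bound that excludes polynomially many hidden states. A lower bound on Markov order would not do so, since two hidden states can already produce infinite order.

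\subsection{Channel and result}

Information is measured in nats.

\begin{definition}[Unit-memory channel]
A unit-memory channel has finite alphabets $\mathcal X,\mathcal Y$, a fixed initial symbol $x_0$, and block law
\[
 W_x(y^N)=\prod_{t=1}^N W(y_t\mid x_{t-1},x_t),\qquad x\in\mathcal X^N.
\]
It is indecomposable, so its capacity is $C=\lim_N N^{-1}\max I(X^N;Y^N)$~\cite{Gallager}.
\end{definition}

\begin{definition}[Trellis rank]
A law $P$ on $\mathcal X^N$ has trellis rank at most $S$ if, for every $t$, the matrix $P(x_1^t,x_{t+1}^N)$ indexed by past and future has rank at most $S$. Put
\[
 C_S=\limsup_{N\to\infty}\frac1N\sup\{I(X^N;Y^N):P\text{ has trellis rank at most }S\}.
\]
\end{definition}

A hidden Markov source with at most $S$ states at each time has trellis rank at most $S$. So does any law computed by a linear forward recursion of dimension $S$, even with signed or complex weights. Stationarity is not assumed.

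\begin{theorem}[Trellis cost of capacity]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Every unit-memory channel satisfies $C-C_S\leq 2\ln|\mathcal X|\ln|\mathcal Y|/\ln S$ for $S\geq2$.
\item[(b)] For every $\delta>0$ there is a unit-memory channel with rational transition probabilities such that, for all sufficiently large $S$,
\[
 C-C_S\geq(\ln S)^{-1-\delta}.
\]
\end{enumerate}
\end{theorem}

Part (a) is the standard block argument. Part (b) is our main result. Its channel depends on $\delta$, but not on $S$.

To state the consequence for codes, define an \emph{$S$-state coset scheme} as follows. Uniform message bits enter an arbitrary binary outer encoder. A uniform random word, known to the receiver, is added to the codeword. At each channel use, an inner encoder reads a prescribed number of the resulting bits and emits one symbol. It keeps one of $S$ states between uses. The decoder is unrestricted.

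\begin{theorem}[Finite-code separation]\label{thm:codes}
Fix $\delta>0$ and the channel constructed for Theorem~\ref{thm:main}(b). The following hold for all sufficiently small $\epsilon$.
\begin{enumerate}
\item[(a)] If $S$-state coset schemes of growing length have rate at least $C-\epsilon$ and vanishing average information-bit error, then $S\geq\exp(\epsilon^{-1/(1+\delta)})$.
\item[(b)] There is a code of rate at least $C-\epsilon$ and average block error at most $\epsilon$ whose encoder and decoder are circuits of size polynomial in $1/\epsilon$.
\end{enumerate}
\end{theorem}

In particular, part (a) applies when the outer code is a spatially coupled MN code.

\subsection{Proof outline and relation to earlier arguments}

The proof of Theorem~\ref{thm:main}(b) has three steps. First, we make the channel enforce equalities between distant input symbols. These \emph{links} are arranged in levels. A link at level $j$ sends a short spot check of its message through level $j-1$. A weak correlation between two outputs then penalizes any disagreement in the rest of the message. We find the optimal output law explicitly, and Theorem~\ref{thm:gap} shows that the loss of information is \emph{linear} in the number of broken links. This linearity gives the sharp exponent.

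Second, the links carry a sum-check proof for a quadratic form in about $M^k$ input variables, where $M$ is a large constant. There is no feedback, so the transmitter chooses the challenges itself. A second output test detects dishonest choices (Lemma~\ref{lem:sumcheck}). Only $2k$ levels are needed, each costing a factor polylogarithmic in $M$. Third, the quadratic form contains an inner product between past and future. An input that contains its value has trellis rank exponential in $M^k$.

The arrangement of links is a skip graph~\cite{Pugh,AspnesShah}. The sum-check protocol is from~\cite{LFKN}; its use for inner products and streaming second moments is from~\cite{AW,CTY}. The final Fourier estimate is Lindsey's lemma, as used in~\cite{ChorGoldreich}. Our contribution is to make mutual information on one fixed channel enforce this structure at every scale.

\section{Preliminaries}

A \emph{sign} is a variable in $\{\pm1\}$. The divergence of a sign $\zeta$ of mean $m$ from a fair sign is $\psi(m)=\E\ln(1+m\zeta)$, an even function of $m$. For any output law $\nu$ that dominates every $W_x$, we have the standard identity
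\begin{equation}\label{eq:identity}
 I(X^N;Y^N)=\E D(W_X\|\nu)-D(P_Y\|\nu).
\end{equation}
Divergence from a product law is at least the sum of the divergences on disjoint sets of coordinates. Pinsker's inequality bounds total variation by $\sqrt{D/2}$.

\begin{lemma}[Rank and correlation]\label{lem:rank}
Let $P$ be a joint law of rank at most $S$, with marginals $P_L,P_R$. For every complex kernel $\chi$,
\[
 |\E_P\chi|\leq S\sup_{a,b}\bigl|\E_{P_L\times P_R}[a(X_L)b(X_R)\chi(X_L,X_R)]\bigr|,
\]
where $a,b$ have unit norm in $L^2(P_L),L^2(P_R)$.
\end{lemma}
\begin{proof}
The singular value decomposition of $P/\sqrt{P_LP_R}$ gives $P=P_LP_R\sum_i s_i\,a_i\otimes b_i$, with at most $S$ terms and orthonormal families $a_i,b_i$. Cauchy--Schwarz gives $0\leq s_i=\E_P[a_ib_i]\leq1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Assume $|\mathcal X|\geq2$ and let $I_n=\max I(X^n;Y^n)$. The symbol preceding a block affects only its first output. Splitting a long transmission into blocks therefore gives $nC\leq I_n+\ln|\mathcal Y|$. Send independent optimal blocks separated by $x_0$. This source needs at most $|\mathcal X|^n$ states at each time. Its rate is at least $I_n/(n+1)\geq C-2\ln|\mathcal Y|/(n+1)$. Take $n=\lfloor\ln S/\ln|\mathcal X|\rfloor$.
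\end{proof}

\section{The channel}\label{sec:channel}

Fix an integer $M\geq2$ and a prime $p\in[4M,8M]$. Let $\D=\{0,\ldots,M-1\}\subset\F_p$, and let $\Lambda_d$, $d\in\D$, be the Lagrange basis polynomials on $\D$. Choose the least $b\geq5$ for which $B=2^b-1$ satisfies $B\geq4b+2\lceil\log_2p\rceil+3$. Thus $B=O(\ln M)$. Put $\mathcal J=\F_2^b\setminus\{0\}$ and
\begin{equation}\label{eq:parameters}
 \theta=\frac1B,\qquad \beta=\frac1{2B},\qquad
 \omega_j=\frac{\theta^{2j-2}(1-\theta)^2}{B},\qquad \tau=\sum_{j\geq1}\omega_j<1.
\end{equation}

\subsection{Towers and links}

We call a time index a \emph{site}. The input at site $t$ includes a \emph{control symbol} $K_t$. It consists of a letter in $\{0,1,\#\}$, a digit in $\D$, a coefficient in $\F_p$, and a flag in $\{0,\ldots,3M-1\}$. A site with letter $\#$ is a \emph{separator}, and the other sites are \emph{cells}. The initial symbol $x_0$ is any fixed separator symbol.

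Cutting after each separator divides the block into \emph{towers}. A tower is a possibly empty run of cells followed by a separator; the last tower may be unfinished. The $j$th cell of a tower has \emph{level} $j$. Its \emph{name} is the word formed by the first $j$ letters of the tower. The cells with name $v$, in time order, form the \emph{list} $v$.

Each site has a left end, written $-$, and a right end, written $+$. A \emph{link} joins the $+$ end of a cell to the $-$ end of the next cell in its list. Its level is that of the two cells.

Each end holds a \emph{message} $u\in\{\pm1\}^{\mathcal J}$, a seed $s\in\F_2^b$, and an index $\iota\in\mathcal J$. Its \emph{ticket} is the triple $(s,\iota,u_\iota)$. A message is an injective encoding of five fields: two ticket slots numbered $0$ and $1$, a coin in $\F_p$, a mark bit, and an accumulator in $\F_p$. Our choice of $B$ leaves enough room for them.

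The remaining parts of the input symbol $x_t$ are:
\begin{itemize}
\item a register $R_t$ with two ticket slots;
\item a polynomial $g_t$ over $\F_p$ of degree at most $2M-2$, and a challenge $r_t\in\F_p$;
\item two mask signs $\pi_t^\pm$, a further sign $z_t$, and the state of an automaton specified below.
\end{itemize}

\subsection{Input rules}

All input sequences are allowed, but the channel will penalize violations of four rules. The first two transport tickets.
\begin{enumerate}
\item[(R1)] The register satisfies $R_t=R_{t-1}$, with one exception. If $t$ is a level-one cell with letter $c$, then slot $c$ of $R_{t-1}$ is the ticket of its $-$ end, and slot $c$ of $R_t$ is the ticket of its $+$ end.
\item[(R2)] Let $t-1$ be a cell and $c\in\{0,1\}$. If site $t$ has letter $c$, then slot $c$ of the message $u_{t-1}^\pm$ is the ticket of the $\pm$ end of $t$. Otherwise, $u_{t-1}^-$ and $u_{t-1}^+$ agree in slot $c$.
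\end{enumerate}

Suppose the letters of a tower begin with $0^k1^h$, where $k,h\geq1$ and $h$ is maximal. The tower then has \emph{class} $k$, and those $h$ cells form its \emph{branch}. It is an \emph{auditor} if its first $k$ flags are zero, and a \emph{data tower} otherwise. Number the branch cells from $1$, and let $A^\pm$ be the accumulators at the two ends of branch cell $1$.
\begin{enumerate}
\item[(R3)] In an auditor with branch length $h$, let $g_i,r_i$ be the polynomial and challenge of branch cell $i$. The $+$ message of this cell has coin $r_i$ and is marked exactly when $i=h$. Moreover,
\[
 A^-=0,\qquad \sum_{d\in\D}g_{i+1}(d)=g_i(r_i)\quad(i<h),\qquad g_h(r_h)=(A^+)^2.
\]
\item[(R4)] In a data tower, branch cell $i$ has the same coin $\rho_i$ and the same mark at both ends. If no branch cell is marked, then $A^+=A^-$. If the first marked one is $h$, then
\[
 A^+=A^--\alpha\prod_{i=1}^h\Lambda_{d_i}(\rho_i).
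\]
Here $d_i$ is the digit of branch cell $i$, and $\alpha$ is the coefficient of branch cell $1$, called the coefficient of the tower.
\end{enumerate}

A deterministic finite automaton checks (R3) and (R4) by reading a tower from left to right, since it needs to store only a bounded number of field elements and bits. It decides at the separator and then restarts. Site $t$ is \emph{faulty} if $(x_{t-1},x_t)$ violates (R1) or (R2), if the recorded automaton transition is wrong, or if the automaton rejects at $t$. This property depends only on $(x_{t-1},x_t)$. A tower is faulty if it contains a faulty site.

\subsection{Outputs}

For an end holding $(u,s,\iota)$ and for $J\in\mathcal J$, define
\begin{equation}\label{eq:means}
 m^+(J)=(-1)^{s\cdot J}u_J\bigl(\one\{J=\iota\}-\beta\bigr),\qquad
 m^-(J)=(-1)^{s\cdot J}u_J,
\end{equation}
according to its side. Put $a_t^\pm=\pi_{t-1}^\pm$ if $t-1$ is a cell, and $a_t^\pm=1$ otherwise.

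Given $(x_{t-1},x_t)$, the output $Y_t$ has the following independent components. The receiver also sees which random alternative was used in (O3)--(O5).
\begin{enumerate}
\item[(O1)] The control symbol $K_t$.
\item[(O2)] The sign $z_t$ if site $t$ is not faulty, and a fair sign if it is.
\item[(O3)] The \emph{audit output}. With probability $1/2$ it shows $r_t$. Otherwise it shows a uniform pair $(g,\rho)$, one of the $p^{2M}$ possible values of $(g_t,r_t)$, together with a sign of mean
\[
 \one\{g_t=g\}\bigl(\one\{r_t=\rho\}-1/p\bigr).
\]
\item[(O4)] One output for each end. Draw a uniform $J\in\mathcal J$ and a \emph{raw sign} $\zeta$ of mean $m^\pm(J)$. With probability $\theta$ the end \emph{passes} and shows $a_t^\pm\pi_t^\pm$. Otherwise it \emph{tests} and shows $(J,a_t^\pm\zeta)$. At a separator these two outputs are replaced by $\pi_t^\pm$ and $(J,\pi_t^\pm\zeta)$.
\item[(O5)] At a separator, with probability $\tau$, a \emph{closing sign} of mean $\beta a_t^+a_t^-$.
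\end{enumerate}
This is a unit-memory channel with rational transition probabilities.

Let $U$ be the following law on one output symbol. The control symbol is uniform. The alternatives, indices $J$, and pairs $(g,\rho)$ are chosen as above. All displayed signs and challenges are independent and uniform. In each of (O3) and (O4), the multiset of absolute means does not depend on the input. Hence there is a constant $C_*$ such that
\begin{equation}\label{eq:row}
 D\bigl(W(\cdot\mid x_{t-1},x_t)\|U\bigr)
 =C_*+\tau\psi(\beta)\one\{t\text{ is a separator}\}-\one\{t\text{ is faulty}\}\ln2.
\end{equation}

\section{Capacity and the cost of a broken link}\label{sec:gap}

\subsection{The optimal output}

Fix a tower and one side, $+$ or $-$. The first end on that side that tests, among the cells of the tower, is \emph{exposed}. For every input the masks telescope, so the product of the displayed signs up to and including the exposed end is its raw sign. If all these ends pass, the product of their displayed signs is the value $a^\pm$ at the separator.

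A link $e$ is \emph{active} if both its ends are exposed and show the same index $J$. Let $\xi_e$ be the product of their raw signs. A separator $t$ is active if it has a closing sign and both ends of every cell in its tower pass. Let $\xi_t$ be the closing sign times all the signs displayed by these ends. These events and signs are functions of the output. Define $\nu$ by
\begin{equation}\label{eq:nu}
 \frac{\mathrm d\nu}{\mathrm dU^N}
 =\prod_{\text{active links }e}(1+\beta\xi_e)
  \prod_{\text{active separators }t}(1+\beta\xi_t).
\end{equation}

We next describe an input that produces $\nu$. Consider an auditor of branch length $h$. Its \emph{segment} consists of the data towers of its class that follow it, precede the next auditor of that class, and have branch length at least $h$. The \emph{label} of such a tower is its first $h$ branch digits. For $d\in\D^h$, let $f(d)$ be the sum of the coefficients of the towers in the segment with label $d$. Put
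\begin{equation}\label{eq:sums}
 \tilde f(\rho)=\sum_{d\in\D^h}f(d)\prod_{i=1}^h\Lambda_{d_i}(\rho_i),\qquad
 Q_i(\rho_1,\ldots,\rho_i)=\sum_{d\in\D^{h-i}}\tilde f(\rho_1,\ldots,\rho_i,d)^2.
\end{equation}
Then $Q_0=\sum_d f(d)^2$, $Q_h=\tilde f^{\,2}$, and $Q_{i-1}=\sum_{d\in\D}Q_i(\,\cdot\,,d)$. Each $Q_i$ has degree at most $2M-2$ in its last variable.

\begin{definition}[Honest input]\label{def:honest}
Choose all $K_t,r_t,\pi_t^\pm,z_t$ independently and uniformly. Treat an unfinished tower as if it closed at site $N+1$. Treat the two unlinked ends of each list as one-ended links reaching the boundaries of the block.

At branch cell $i$ of an auditor put $g_i=Q_i(r_1,\ldots,r_{i-1},\cdot)$, and elsewhere put $g_t=0$. Start each list with zero coin, no mark, and zero accumulator. Propagate these fields by (R3) and (R4), using $A^+=\tilde f(r_1,\ldots,r_h)$ at auditors and copying all fields that the rules do not specify.

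Now process the links in order of decreasing level. For a link of list $v$, fill slot $c$ with the ticket of the link of list $vc$ whose range of towers contains it. Use a constant if that list is empty. Then draw a fresh uniform pair $(s,\iota)$, and give both ends the same $(u,s,\iota)$. Fill the registers with the level-one tickets in the same way. Give the ends of separators constant values, and record the correct automaton states.
\end{definition}

Only site $1$ can be faulty for the honest input, because the register in $x_0$ is fixed.

\begin{lemma}[Honest output]\label{lem:honest}
The honest input has output law $\nu$. Under $\nu$, the control symbols and audit outputs have the same joint law as under $U^N$.
\end{lemma}
\begin{proof}
Condition on all control symbols. The polynomial $g_t$ depends only on earlier challenges. Given those challenges and the earlier audit outputs, $r_t$ is uniform. The audit output at $t$ therefore has its $U$-law. The outputs (O2) are fair and independent of all other outputs.

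Condition also on all challenges, on the alternatives in (O4) and (O5), and on the indices $J$. Reveal the pairs $(s,\iota)$ and the raw signs one link at a time, in order of decreasing level. When a link is reached, its message is determined and its pair is fresh. By \eqref{eq:means},
\begin{equation}\label{eq:pair}
 \E m^+(J)=\E m^-(J')=0,\qquad
 \E[m^+(J)m^-(J')]=\beta\one\{J=J'\}.
\end{equation}
These values do not depend on the message. Thus different links have independent raw signs. Each raw sign is fair, and the two signs of a link have correlation $\beta\one\{J=J'\}$.

Finally, fix the raw signs and consider one side of a tower with $m$ cells. Its $m$ masks determine $m$ displayed signs and the value $a^\pm$ at the separator. These $m+1$ signs determine the masks, working from the last cell backward. They also satisfy the telescoping relation noted above. Hence they are uniform subject to that single relation. If an end on this side tests, then $a^\pm$ is fair and independent of the displayed signs, so the closing sign is fair. If no end on either side tests, the closing sign has the bias in \eqref{eq:nu}. The end outputs of a separator are made fair by its own masks.

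The conditional density of the signs in (O4) and (O5) is therefore \eqref{eq:nu}. It does not involve the challenges, which proves both claims.
\end{proof}

\subsection{The linear penalty}

Call a link \emph{broken} if the messages at its ends differ or if one of its two towers is faulty. Let $V_j(x)$ be the number of broken links at level $j$.

\begin{theorem}[Capacity and linear penalty]\label{thm:gap}
The channel has capacity $C=C_*$. The honest input has $I(X^N;Y^N)\geq NC-1$, and every input satisfies
\begin{equation}\label{eq:gap}
 I(X^N;Y^N)\leq NC+1-D(P_Y\|\nu)-\sum_{j\geq1}B^{-2j-3}\,\E V_j.
\end{equation}
\end{theorem}
\begin{proof}
Fix an input word $x$. For a link $e$, use the means at its two ends to define
\[
 \sigma_e=\sum_{J\in\mathcal J}m^+(J)m^-(J)-\frac12.
\]
A level-$j$ link is active with probability $\omega_j$, and in that case $\xi_e$ has mean $\beta+\sigma_e/B$. Put $\lambda=\operatorname{artanh}\beta\in[1/(2B),1/B]$. On signs, $\ln(1+\beta\xi)$ is affine with slope $\lambda$. The link therefore contributes $\omega_j(\psi(\beta)+\lambda\sigma_e/B)$ to the expected logarithm of \eqref{eq:nu}. The separator of a tower with $m$ cells contributes $\tau\theta^{2m}\psi(\beta)$.

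Assign each link to its left cell. Since $\sum_{j\leq m}\omega_j+\tau\theta^{2m}=\tau$, the terms containing $\psi(\beta)$ cancel those in \eqref{eq:row}, except at the last cell of each list. Let $F(x)$ count faulty sites. Then
\begin{equation}\label{eq:slack}
 D(W_x\|\nu)=NC_*+\varrho(x)-\Phi(x),\qquad
 \Phi(x)=F(x)\ln2+\frac\lambda B\sum_{j\geq1}\omega_j\sum_{e\text{ at level }j}\sigma_e,
\end{equation}
where $0\leq\varrho(x)\leq\psi(\beta)\sum_j2^j\omega_j\leq1$.

We now bound $\sigma_e$. If the tickets at the two ends agree, then \eqref{eq:means} gives
\begin{equation}\label{eq:hamming}
 \sigma_e=\frac12-\frac1{2B}\sum_Ju_J^+u_J^-=\frac{|\{J:u_J^+\ne u_J^-\}|}{B}.
\end{equation}
In every case $\sum_J|m^+(J)|\leq3/2$, so $\sigma_e\geq-2$.

Let $e$ join towers $T,T'$ in list $vc$. If its level is at least two, its \emph{supports} are the links of list $v$ from $T$ to $T'$. At level one, its supports are all towers from $T$ to $T'$, inclusive. A support is bad if it is a broken link or a faulty tower. If no support is bad, then $T,T'$ are not faulty, and (R1) or (R2) carries the ticket unchanged from one end of $e$ to the other. Equation \eqref{eq:hamming} then applies. Consequently, in all cases,
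\[
 \sigma_e\geq\frac{\one\{e\text{ is broken}\}}B-3\,|\{\text{bad supports of }e\}|.
\]
Each link or tower supports at most three links. With $V_0$ the number of faulty towers, the sum of $\sigma_e$ at level $j$ is thus at least $V_j/B-9V_{j-1}$. Using $F\geq V_0$, $\omega_{j+1}=\omega_j/B^2$, and $B\geq31$, we obtain
\[
 \Phi(x)\geq\Bigl(\ln2-\frac9{B^3}\Bigr)V_0
 +\frac\lambda B\Bigl(\frac1B-\frac9{B^2}\Bigr)\sum_{j\geq1}\omega_jV_j
 \geq\sum_{j\geq1}B^{-2j-3}V_j.
\]
Together with \eqref{eq:identity} and \eqref{eq:slack}, this gives \eqref{eq:gap} with $C_*$ in place of $C$. For the honest input, every $\sigma_e$ is zero, $F\leq1$, and $P_Y=\nu$. Its mutual information is at least $NC_*-\ln2$. Hence $C=C_*$.
\end{proof}

\section{The trellis lower bound}\label{sec:lower}

For an integer $k\geq1$, put
\begin{equation}\label{eq:scales}
 L=729(27M)^k,\qquad \epsilon_k=(200MB^4)^{-k}.
\end{equation}
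Suppose that $C_S>C-\epsilon_k$. We will show that $\ln S\geq M^k/16$ when $k$ is large. All implied constants in this section depend only on $M$.

\subsection{Selecting a window}

There are arbitrarily long inputs $P$ of trellis rank at most $S$ with $I(X^N;Y^N)\geq N(C-\epsilon_k)$. Split the block into disjoint windows of length $2L$. For a window, let $O$ be its control symbols and audit outputs. Let $\mathcal B$ be the event that some broken link of level at most $2k$ has its left cell in the window.

Theorem~\ref{thm:gap}, Lemma~\ref{lem:honest}, and data processing give
\[
 \sum_{\text{windows}}\bigl[D(P_O\|U_O)+B^{-4k-3}P(\mathcal B)\bigr]\leq N\epsilon_k+1.
\]
For large $N$, one summand is at most $4L\epsilon_k=O(7^{-k}B^{-4k})$. Fix that window and renumber its sites $-L+1,\ldots,L$. If $\Delta$ is the total variation distance between $P_O$ and $U_O$, then
\begin{equation}\label{eq:window}
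 \Delta=O(B^{-2k}),\qquad \gamma:=P(\mathcal B)=O(7^{-k}).
\end{equation}

Let $\G$ be the following event, determined by the letters, digits, and flags in the window.
\begin{itemize}
\item Site $0$ is a separator.
\item The last class-$k$ auditor before the cut between $0$ and $1$, and the first one after it, lie in the window together with their adjacent separators.
\item The left auditor has branch length exactly $k$.
\item At least $M^k/8$ labels occur in its segment on both sides of the cut.
\end{itemize}

\begin{lemma}[Geometry]\label{lem:geometry}
We have $U(\G)\geq3^{-k-3}$.
\end{lemma}
\begin{proof}
Extend the uniform control sequence to all integers. Condition on a separator at $0$, an event of probability $1/3$. The towers on both sides are then independent and identically distributed, with mean length $3$.

A tower is a class-$k$ auditor with probability $q=\frac13(9M)^{-k}$. It is a class-$k$ data tower with branch length at least $k$ and a prescribed label with probability $(9M)^{-k}(1-(3M)^{-k})\geq q$. Moving away from the cut, each label thus appears before the first auditor on both sides with probability at least $1/4$. It follows that at least $M^k/8$ labels do so with probability at least $1/7$. Independently of this event, the left auditor has branch length $k$ with probability $2\cdot3^{-k}$.

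On each side, Wald's identity shows that the towers up to and including the first auditor have expected total length $3/q$. This length is at least $L$ with probability at most $3^{-k}/81$. Hence $U(\G)\geq\frac13(\frac27-\frac2{81})3^{-k}\geq3^{-k-3}$.
\end{proof}

\subsection{Sum-check without feedback}

On $\G$, let $g_i,r_i$ belong to the branch of the left auditor, and define $f,Q_i$ by \eqref{eq:sums} with $h=k$. The auditor's \emph{claims} are
\[
 c_0=\sum_{d\in\D}g_1(d),\qquad c_i=g_i(r_i)\quad(1\leq i\leq k).
\]
The claim $c_0$ lies entirely in the past of the cut, whereas $Q_0$ also depends on the future.

\begin{lemma}[The first claim is correct]\label{lem:sumcheck}
We have
\[
 P(\G,\ c_0\ne Q_0)\leq2^{k+1}\gamma+4^{k+1}p^{2M}\Delta.
\]
\end{lemma}
\begin{proof}
Abbreviate $Q_i(r_1,\ldots,r_i)$ to $Q_i$, and put $\eta_i=P(\G,\ c_i\ne Q_i)$.

On $\G\setminus\mathcal B$, no link of the lists $0^k1^i$, $1\leq i\leq k$, that starts in the window is broken. In particular, the two auditors and the class-$k$ data towers between them are not faulty. Each of these data towers sees coin $r_i$ at branch cell $i\leq k$, and sees a mark there exactly when $i=k$. The accumulator reaches the right auditor with value zero. By (R4), it left the first auditor with value $\tilde f(r_1,\ldots,r_k)$. Rule (R3) now gives $c_k=Q_k$. Thus $\eta_k\leq\gamma$.

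Let $g_i^*=Q_i(r_1,\ldots,r_{i-1},\cdot)$, and let $\mathcal E_i$ be the event that $\G$ holds and $g_i\ne g_i^*$. On $\G\setminus\mathcal B$, the sums of $g_i$ and $g_i^*$ over $\D$ are $c_{i-1}$ and $Q_{i-1}$. Hence
\begin{equation}\label{eq:wrong}
 \eta_{i-1}\leq P(\mathcal E_i)+\gamma.
\end{equation}

We use the audit output to bound the chance that a wrong polynomial yields a correct claim. Define $\Psi_i$ to be the audit sign at branch cell $i$ when the following three conditions hold, and zero otherwise:
\begin{itemize}
\item the event $\G$ occurs;
\item branch cells $1,\ldots,i-1$ show their challenges;
\item branch cell $i$ shows a pair $(g,\rho)$ with $g\ne g_i^*$ and $g(\rho)=g_i^*(\rho)$.
\end{itemize}
Under the first two conditions, $g_i^*$ can be computed from $O$. Thus $\Psi_i$ is a function of $O$. It is bounded by one and has mean zero under $U$, so $\E_P\Psi_i\leq2\Delta$. Averaging (O3) given the input yields
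\[
 \E_P\Psi_i=2^{-i}p^{-2M}\,
 \E\Bigl[\one_{\mathcal E_i}\Bigl(\one\{c_i=Q_i\}-\frac{|\{\rho:g_i(\rho)=g_i^*(\rho)\}|}p\Bigr)\Bigr].
\]
On $\mathcal E_i$, the two polynomials agree at no more than $2M-2\leq p/2$ points. Therefore
\[
 \eta_i\geq P(\mathcal E_i)-P(\mathcal E_i,\ c_i=Q_i)
 \geq\tfrac12P(\mathcal E_i)-2^{i+1}p^{2M}\Delta.
\]
With \eqref{eq:wrong}, this gives $\eta_{i-1}\leq2\eta_i+\gamma+2^{i+2}p^{2M}\Delta$. Iterate from $\eta_k\leq\gamma$.
\end{proof}

\subsection{The inner product}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $K_L,K_R$ be the control words in the two halves of the window. Let $\mathcal A_L$ be the event $P(K_L)\leq2U(K_L)$, and define $\mathcal A_R$ likewise. Each fails with $P$-probability at most $2\Delta$. Write $\mathrm e(x)=\exp(2\pi\mathrm ix/p)$ and set
\[
 \chi=\one_\G\one_{\mathcal A_L}\one_{\mathcal A_R}\,\mathrm e(Q_0-c_0).
\]
By \eqref{eq:window}, the bound in Lemma~\ref{lem:sumcheck} is $o(3^{-k})$. Lemma~\ref{lem:geometry} therefore gives, for large $k$,
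\begin{equation}\label{eq:large}
 \operatorname{Re}\E_P\chi\geq3^{-k-3}-5\Delta-2P(\G,\ c_0\ne Q_0)\geq3^{-k-4}.
\end{equation}

For the opposite estimate, write $f=f_L+f_R$ according to the side of each tower. Then
\[
 Q_0-c_0=(f_L\cdot f_L-c_0)+f_R\cdot f_R+2f_L\cdot f_R.
\]
The first term depends only on the past $X_L$, and the second only on the future $X_R$. Extend them arbitrarily to half-sequences on which they are undefined. For unit functions $a,b$ as in Lemma~\ref{lem:rank}, put
\[
 a'(K_L)=\frac{P(K_L)}{U(K_L)}\one_{\mathcal A_L}\,
 \E_P\bigl[a(X_L)\,\mathrm e(f_L\cdot f_L-c_0)\mid K_L\bigr],
\]
and define $b'(K_R)$ in the same way from $b$ and $f_R\cdot f_R$. Both have squared $L^2(U)$ norm at most $2$, and
\[
 \E_{P_L\times P_R}[ab\chi]=\E_U\bigl[a'b'\one_\G\,\mathrm e(2f_L\cdot f_R)\bigr].
\]

Under $U$, condition on all letters, digits, and flags. Suppose that $\G$ holds, and let $n\geq M^k/8$ be the number of labels that occur on both sides. Only these labels contribute to $f_L\cdot f_R$. The restrictions of $f_L,f_R$ to them are independent and uniform in $\F_p^n$. Since $p$ is odd, Parseval's identity bounds the conditional expectation in absolute value by $p^{-n/2}$ times the product of the conditional $L^2$ norms of $a'$ and $b'$. Average and apply Cauchy--Schwarz. Lemma~\ref{lem:rank} then gives
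\begin{equation}\label{eq:small}
 |\E_P\chi|\leq2Sp^{-M^k/16}.
\end{equation}
As $\ln p>2$, inequalities \eqref{eq:large} and \eqref{eq:small} imply $\ln S\geq M^k/16$ for all $k\geq k_0(M)$.

Given a large $S$, take the least $k$ with $M^k>16\ln S$. The assumption $C_S>C-\epsilon_k$ must then fail, so
\[
 C-C_S\geq\epsilon_k\geq(16M\ln S)^{-\kappa},\qquad
 \kappa=1+\frac{\ln(200B^4)}{\ln M}.
\]
Because $B=O(\ln M)$, we can fix $M$ with $\kappa<1+\delta$. This proves the theorem.
\end{proof}

\section{Finite codes}\label{sec:codes}

\begin{proof}[Proof of Theorem~\ref{thm:codes}(a)]
The random coset makes the bits entering the inner encoder independent and fair. The channel input therefore has trellis rank at most $S$. Let $H$ be the message, with $n$ bits and average bit error $e$, and let $Z$ be the coset word. With $h$ the binary entropy function, Fano's inequality gives
\[
 n(\ln2-h(e))\leq I(H;Y^N\mid Z)\leq I(H,Z;Y^N)\leq I(X^N;Y^N).
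\]
Hence $C_S\geq C-\epsilon$. Apply Theorem~\ref{thm:main}(b), noting that $C_S$ is nondecreasing in $S$.
\end{proof}

For part (b), we decode the independent variables behind the honest input in an order different from time order.

\begin{lemma}[Successive posteriors]\label{lem:posteriors}
The honest input of length $n$ is a polynomial-time function of independent uniform variables $\Omega_1,\ldots,\Omega_m$, where $m=O(n)$ and the alphabets have bounded prime sizes. Each posterior $P(\Omega_j\mid Y^n,\Omega_1,\ldots,\Omega_{j-1})$ is computable exactly in time polynomial in $n$.
\end{lemma}
\begin{proof}
Order the variables as follows: control symbols; challenges in time order; $2n$ pairs $(s,\iota)$; masks; signs $z_t$. Assign the pairs to the links in order of decreasing level, and ignore unused pairs. Each $f$ in \eqref{eq:sums} has at most $n$ nonzero values. Grouping their labels by suffix computes every honest polynomial in polynomial time. The rest of Definition~\ref{def:honest} is direct.

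The control symbols are displayed. For the next two groups we use the proof of Lemma~\ref{lem:honest}. Given the control word and the challenges through time $t$, the outputs other than the audit output at $t$ are independent of that output, and their law does not depend on $r_t$. The posterior of $r_t$ is thus proportional to the likelihood of one audit output, with $g_t$ already known.

When the pair of a link is decoded, its message is known. By \eqref{eq:pair}, the raw signs of later links have a law that does not depend on the pair. The posterior is therefore proportional to the likelihood of the exposed raw signs of this link, of which there are at most two.

Once all pairs are known, each output involves masks at only two adjacent sites. A four-state BCJR recursion gives their posteriors. Each $z_t$ affects a single output. Finally, split every variable into digits of prime size.
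\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:codes}(b)]
We use the following property of polar codes~\cite{GuruswamiVelingker}. For each prime $q$ there are constants $c,c'>0$ with this guarantee. Consider any memoryless channel with input $\F_q$ and uniform-input mutual information $I$, any $0<\epsilon'<1/2$, and any power of two $T\geq(1/\epsilon')^c$. Some polar code of length $T$ has rate at least $I-\epsilon'$ and successive-cancellation block error at most $2^{-T^{c'}}$, averaged over its cosets.

Apply multilevel coding~\cite{ImaiHirakawa} to $T$ honest blocks of length $n$, separated by $x_0$. For each $j$, let the $T$ copies of $\Omega_j$ form a word of an independent random coset of such a code, designed for the channel $\Omega_j\to(Y^n,\Omega_1,\ldots,\Omega_{j-1})$. Decode the layers in order. By the chain rule and Theorem~\ref{thm:gap}, the total rate is at least
\[
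 \frac{nC-1-m\epsilon'}{n+1}.
\]
This is at least $C-\epsilon$ for suitable $n=O(1/\epsilon)$ and $\epsilon'$ proportional to $\epsilon$. The block error is at most $m2^{-T^{c'}}$, which is at most $\epsilon$ for some $T$ polynomial in $1/\epsilon$. Fix cosets whose error is no larger than the average.

Successive cancellation needs only the posteriors of Lemma~\ref{lem:posteriors} and polynomially many operations on rational numbers of polynomial length. With the frozen sets and cosets built in, both circuits have polynomial size.
\end{proof}

\section{Conclusion and extensions}

Finite-state inputs approach the capacity of every unit-memory channel, but the exponent one in the bound $O(1/\ln S)$ cannot be increased in general. Thus coset codes with trellis shaping, the natural extension of~\cite{KasaiMarkov} from symmetric information rate to capacity, can need exponentially many states. Theorem~\ref{thm:codes}(b) shows that on our channels this cost comes from the trellis representation of the input.

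Two extensions are immediate. Taking the pairs $(x_{t-1},x_t)$ as input symbols gives the same lower bound for a memoryless channel with a mixing finite-type input constraint. Also, a source with a quantum memory of dimension $d$ has trellis rank at most $d^2$, so it obeys the bound with $S=d^2$.

Several questions remain open. Our alphabets grow as $\delta$ decreases, and we do not construct a single channel with gap $(\ln S)^{-1-o(1)}$. The proof uses a noiseless control output and exactly chosen transition probabilities. It gives no lower bound for linear ISI with Gaussian noise or for a constrained binary symmetric channel. Polynomially many states may suffice on those channels, but a proof must use more than finite memory.

\begingroup\small
\begin{thebibliography}{99}
\bibitem{KasaiMarkov} K.~Kasai, ``Spatially coupled MacKay--Neal codes on symmetric Markov noise: A reduction to BMS channels,'' arXiv:2610.00227, 2026.
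\bibitem{Gallager} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{BCJR} L.~R. Bahl, J.~Cocke, F.~Jelinek, and J.~Raviv, ``Optimal decoding of linear codes for minimizing symbol error rate,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, pp.~284--287, 1974.
\bibitem{PfisterSoriagaSiegel} H.~D. Pfister, J.~B. Soriaga, and P.~H. Siegel, ``On the achievable information rates of finite state ISI channels,'' in \emph{IEEE GLOBECOM}, 2001, pp.~2992--2996.
\bibitem{Arnold} D.~M. Arnold, H.-A. Loeliger, P.~O. Vontobel, A.~Kav\v ci\'c, and W.~Zeng, ``Simulation-based computation of information rates for channels with memory,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, pp.~3498--3508, 2006.
\bibitem{Vontobel} P.~O. Vontobel, A.~Kav\v ci\'c, D.~M. Arnold, and H.-A. Loeliger, ``A generalization of the Blahut--Arimoto algorithm to finite-state channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, pp.~1887--1918, 2008.
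\bibitem{Han} G.~Han, ``A randomized algorithm for the capacity of finite-state channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, pp.~3651--3669, 2015.
\bibitem{MPW} B.~Marcus, K.~Petersen, and S.~Williams, ``Transmission rates and factors of Markov chains,'' \emph{Contemporary Mathematics}, vol.~26, pp.~279--293, 1984.
\bibitem{ChenSiegel} J.~Chen and P.~H. Siegel, ``Markov processes asymptotically achieve the capacity of finite-state intersymbol interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, pp.~1295--1303, 2008.
\bibitem{KavcicMaMitzenmacher} A.~Kav\v ci\'c, X.~Ma, and M.~Mitzenmacher, ``Binary intersymbol interference channels: Gallager codes, density evolution, and code performance bounds,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, pp.~1636--1652, 2003.
\bibitem{KavcicMaVarnica} A.~Kav\v ci\'c, X.~Ma, and N.~Varnica, ``Matched information rate codes for partial response channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, pp.~973--989, 2005.
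\bibitem{ShuvalTal} B.~Shuval and I.~Tal, ``Fast polarization for processes with memory,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, pp.~2004--2020, 2019.
\bibitem{RM} H.~D. Pfister, N.~Kashyap, J.-F. Chamberland, and G.~Reeves, ``Reed--Muller codes achieve the symmetric capacity on finite-state channels,'' arXiv:2604.15295, 2026.
\bibitem{GNS} V.~Guruswami, P.~Nakkiran, and M.~Sudan, ``Algorithmic polarization for hidden Markov models,'' arXiv:1810.01969, 2018.
\bibitem{Elkouss} D.~Elkouss and D.~P\'erez-Garc\'ia, ``Memory effects can make the transmission capability of a communication channel uncomputable,'' \emph{Nature Communications}, vol.~9, 2018, arXiv:1601.06101.
\bibitem{Pugh} W.~Pugh, ``Skip lists: A probabilistic alternative to balanced trees,'' \emph{Commun. ACM}, vol.~33, pp.~668--676, 1990.
\bibitem{AspnesShah} J.~Aspnes and G.~Shah, ``Skip graphs,'' \emph{ACM Trans. Algorithms}, vol.~3, no.~4, 2007.
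\bibitem{LFKN} C.~Lund, L.~Fortnow, H.~Karloff, and N.~Nisan, ``Algebraic methods for interactive proof systems,'' \emph{J. ACM}, vol.~39, pp.~859--868, 1992.
\bibitem{AW} S.~Aaronson and A.~Wigderson, ``Algebrization: A new barrier in complexity theory,'' \emph{ACM Trans. Comput. Theory}, vol.~1, no.~1, 2009.
\bibitem{CTY} G.~Cormode, J.~Thaler, and K.~Yi, ``Verifying computations with streaming interactive proofs,'' \emph{Proc. VLDB Endowment}, vol.~5, pp.~25--36, 2011.
\bibitem{ChorGoldreich} B.~Chor and O.~Goldreich, ``Unbiased bits from sources of weak randomness and probabilistic communication complexity,'' \emph{SIAM J. Comput.}, vol.~17, pp.~230--261, 1988.
\bibitem{GuruswamiVelingker} V.~Guruswami and A.~Velingker, ``An entropy sumset inequality and polynomially fast convergence to Shannon capacity over all alphabets,'' in \emph{Computational Complexity Conference}, 2015, pp.~42--57.
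\bibitem{ImaiHirakawa} H.~Imai and S.~Hirakawa, ``A new multilevel coding method using error-correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~23, pp.~371--377, 1977.
\end{thebibliography}
\endgroup
\end{document}
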